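\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,total={16cm,22cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cvar}{CVaR}

\title{CVaR anchor regression covers random shifts\\ once its penalty reaches the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent CVaR anchor regression minimizes the worst-case risk over a set of shifts that depends on a tail level $\alpha$ and a penalty $\gamma$.
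We ask how likely the shift of a new environment is to fall outside this set.
For shifts in $d$ dimensions and $\gamma\ge d$, the worst-case probability is exactly $\alpha d/\gamma$.
This guarantee characterizes the method: among law-invariant monotone sublinear penalties that match the coverage of anchor regression and never exceed its penalty, $d\cdot\cvar$ is the smallest.
The formula fails for every $\gamma<d$, and at $\gamma=0.99d$ it fails by a factor that diverges with $d$.
We prove a bound for all $\gamma>1$.
For $(d+2)/3<\gamma<d$ it equals $\alpha d(d+2-\gamma)/(2\gamma)$, and this constant is optimal if and only if $\R^d$ contains $d(d+1)/2$ equiangular lines.
As $\gamma\downarrow1$, we find the order of the optimal constant in every dimension, and its value up to a vanishing error in the plane.
We also give a guarantee for finitely many exchangeable environments, which is exact for large enough $\gamma$.
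\end{abstract}

\section{Introduction}

A worst-case guarantee for a predictor comes with a set of distribution shifts.
It applies at a new hospital, or in a new city district, if the shift found there belongs to the set.
When environments are drawn from a population, we would like to know how often this happens.

Let $\delta\in\R^d$ be the shift of a random environment.
Anchor regression \citep{rothenhausler} is robust on the ellipsoid $\{v\mid vv^T\preceq\gamma\E[\delta\delta^T]\}$.
By the multivariate Chebyshev inequality, $\delta$ escapes this ellipsoid with probability at most $d/\gamma$.
Coverage $1-\beta$ for all shift distributions thus takes the large penalty $\gamma=d/\beta$.

\citet{londschien} introduced CVaR anchor regression to avoid large penalties.
It penalizes the conditional value at risk (CVaR) of the squared environment-wise mean residuals, and its robustness set is
\begin{equation}\label{eq:set}
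C_{\alpha,\gamma}:=\bigcup_{0\le w\le1/\alpha,\ \E[w]=1}\big\{v\mid vv^T\preceq\gamma\,\E[w\,\delta\delta^T]\big\}.
\end{equation}
That paper shows that all training shifts are covered if $\gamma\ge1$ and each has probability at least $\alpha$.
This leaves out shifts that are rarer than $\alpha$ and shifts that were not seen in training.
How large can $\P(\delta\notin C_{\alpha,\gamma})$ be?

The worst case has the form $\min\{1,\alpha K_d(\gamma)\}$.
We show that
$$
K_d(\gamma)=\frac d\gamma\quad\text{for }\gamma\ge d,
\qquad
\frac d\gamma<K_d(\gamma)\le\frac{d(d+2-\gamma)}{2\gamma}\quad\text{for }\frac{d+2}3<\gamma<d.
$$
The last inequality is an equality exactly in the dimensions that admit $d(d+1)/2$ equiangular lines, such as $d=2,3,7,23$ (Theorem~\ref{thm:sharp}).
Both upper bounds are pieces of one inequality that holds for all $\gamma>1$ (Theorem~\ref{thm:main}).

In particular, the choice $(\alpha,\gamma)=(\beta,d)$ has coverage $1-\beta$.
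Its robustness set lies inside that of anchor regression with $\gamma=d/\beta$, and we prove that it is the best possible reduction of that set within a broad class of penalties (Theorem~\ref{thm:smallest}).
Theorem~\ref{thm:one} treats penalties close to one, and Theorem~\ref{thm:finite} treats sets computed from finitely many environments.

\textbf{Related work.}\quad
For $\alpha=1$, the sharpness of Chebyshev's bound is studied by \citet{navarro}.
Versions with estimated moments are due to \citet{saw} and \citet{stellato}, whose exchangeability argument we reuse.
The set \eqref{eq:set} is a quadratic relative of the zonoid trimmed regions \citep{koshevoy} and fits the framework of \citet{molchanov}.
Theorem~\ref{thm:smallest} is a multivariate counterpart of the fact that CVaR is the smallest law-invariant coherent risk measure above a quantile \citep{kusuoka,delbaen}.

We know of no earlier study of the escape probability for $\alpha<1$.
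For small $\gamma$, the best bounds we can derive from the literature use polytopes.
If a symmetric polytope with $F$ pairs of facets lies between $C_{\alpha,1}$ and $C_{\alpha,\gamma}$, a union bound gives escape probability at most $F\alpha$, where necessarily $F\ge d$.
For fixed $n$ and large $d$, Theorem~1.1 of \citet{barvinok} then yields $K_d(\gamma)=O(d^n)$ at $\gamma\approx(36/n!)^{1/n}d/4$; see \citet{milo} for a recent alternative approach to such polytopes.
This threshold is $9d$ for $n=1$ and $1.06d$ for $n=2$.
Ours is about $d/(2n+1)$, which is smaller for every $n$.

Our main tool is an inequality for the largest entries in each row of a low-rank matrix.
It builds on the trace--rank and tensor power arguments of \citet{welch} and \citet{alon}, and on the scaling theorem of \citet{forster}.
\citet{malykhin} bounds the proportion of large entries of low-rank approximations to the identity up to constants.
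Maximal equiangular systems also appear as extremizers in a different moment problem of \citet{bukh}.

\begin{example}\label{ex:three}
Let $x_1,x_2,x_3\in\R^2$ be unit vectors at angles of $120^\circ$.
Let $\delta$ equal each of them with probability $p/3$, and zero otherwise.
For $p/3\le\alpha\le p$, we have $\cvar_\alpha((x_i^T\delta)^2)=1/4+p/(4\alpha)$.
With $\alpha=0.1$ and $\gamma=1.5$, all three shifts escape whenever $p<1/6$.
This exceeds $\alpha d/\gamma=2/15$.
By Theorem~\ref{thm:main}, no distribution in the plane has escape probability above $1/6$ for these parameters.
\end{example}

\section{Population formulation and coverage}

Throughout, $d\ge2$, $\alpha\in(0,1]$, $\gamma>1$, and $\delta\in\R^d$ has finite second moments.
The proofs are collected in appendix~\ref{sec:proofs}.
For integrable $Z\ge0$ we use the standard representations \citep{rockafellar,delbaen}
\begin{equation}\label{eq:cvar}
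\cvar_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(q)\,dq
=\max_{0\le w\le1/\alpha,\ \E[w]=1}\E[wZ]
=\min_{t\ge0}\Big\{t+\frac1\alpha\E[(Z-t)_+]\Big\}.
\end{equation}

\begin{lemma}[Support function]\label{lem:support}
The set $C_{\alpha,\gamma}$ is compact, convex, and symmetric, with support function $u\mapsto(\gamma\cvar_\alpha((u^T\delta)^2))^{1/2}$.
Thus $v\in C_{\alpha,\gamma}$ if and only if $(u^Tv)^2\le\gamma\cvar_\alpha((u^T\delta)^2)$ for all $u$.
\end{lemma}

Our results apply to the structural shift $\delta=MA$ of \citet{londschien}, with $d$ the dimension of its span.
They also apply to the shift that it induces in the observed variables $(X,Y)$, for which $d\le\dim(X)+1$.
In that case, put $u_b=(-b^T,1)^T$ and let $\sigma^2(b)$ be the residual noise variance, averaged over environments.
The risk under a shift $v$ and the CVaR anchor loss are
$$
R(b,v)=\sigma^2(b)+(u_b^Tv)^2,\qquad L(b)=\sigma^2(b)+\gamma\cvar_\alpha((u_b^T\delta)^2).
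$$
Multiples of the $u_b$ are dense, so Lemma~\ref{lem:support} gives
$$
v\in C_{\alpha,\gamma}\quad\Longleftrightarrow\quad R(b,v)\le L(b)\text{ for all }b.
$$
Coverage therefore means that the loss bounds the risk for all predictors at once, including those obtained by tuning or variable selection.

\subsection{A Chebyshev inequality for the robustness set}

\begin{definition}[Escape factor]
Let $K_d(\gamma)$ be the supremum of $\P(\delta\notin C_{\alpha,\gamma})/\alpha$ over all $\alpha\in(0,1]$ and all laws of $\delta\in\R^d$.
\end{definition}

\begin{proposition}[Dependence on the tail level]\label{prop:linear}
For each fixed $\alpha$, the supremum of $\P(\delta\notin C_{\alpha,\gamma})$ over all laws of $\delta\in\R^d$ equals $\min\{1,\alpha K_d(\gamma)\}$.
\end{proposition}

Set $s_{-1}=D_{-1}=0$ and
$$
s_n:=\frac{2n+1}{d+2n},\qquad D_n:=\binom{d+n-1}{n},\qquad n=0,1,2,\dots
$$
Let $\Phi_d\colon[0,1)\to[0,\infty)$ be the increasing bijection that interpolates the points $(s_n,D_n)$, $n\ge-1$, linearly.

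\begin{theorem}[Coverage of CVaR anchor regression]\label{thm:main}
For all $\gamma>1$, we have $K_d(\gamma)\le\Phi_d(1/\gamma)$. In particular,
$$
\P(\delta\notin C_{\alpha,\gamma})\le\alpha\cdot
\begin{cases}
d/\gamma&\text{if }\gamma\ge d,\\[2pt]
d(d+2-\gamma)/(2\gamma)&\text{if }(d+2)/3\le\gamma\le d,\\[2pt]
\binom{d+n-1}{n}&\text{if }\gamma\ge(d+2n)/(2n+1).
\end{cases}
$$
\end{theorem}

For $\gamma\ge d$, a single reweighting $w$ that concentrates on the escaping shifts is enough to prove the bound.
For $\gamma<d$, a single ellipsoid in \eqref{eq:set} can miss every shift.
The proof then constructs a separate reweighting for each shift from polynomials of degree $n$.

\subsection{Sharpness and the threshold at the dimension}

\begin{theorem}[Extremal shift distributions]\label{thm:sharp}\leavevmode
\begin{enumerate}[(i)]
\item If $\gamma\ge d$, then $K_d(\gamma)=d/\gamma$. If $\gamma<d$, then $K_d(\gamma)>d/\gamma$.
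\item Let $(d+2)/3<\gamma<d$. Then
$$K_d(\gamma)=\frac{d(d+2-\gamma)}{2\gamma}$$
if and only if $\R^d$ contains $d(d+1)/2$ equiangular lines.
If $d$ is a power of four, the two sides differ by at most one.
\end{enumerate}
\end{theorem}

Lines through the origin are equiangular if all pairs meet at the same angle.
Systems of $d(d+1)/2$ such lines have squared cosine $1/(d+2)$.
They exist for $d=2,3,7,23$, and for $d>3$ they can exist only if $d+2$ is an odd square \citep{lemmens}.
Example~\ref{ex:three} is the case $d=2$.

At $\gamma=d$, the escape factor equals one in every dimension.
Reducing the penalty by any fixed proportion makes it unbounded.

\begin{proposition}[Transition at $\gamma=d$]\label{prop:jump}
Fix $c>1$. As $d\to\infty$, we have $K_d(d/c)\ge(c-1-o(1))\sqrt d$.
Along powers of four,
$$
K_d(d/c)\sim\frac{c-1}2\,d\quad\text{if }1<c<3,
\qquad
K_d(d/c)\asymp d^2\quad\text{if }4<c<5.
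$$
\end{proposition}

\subsection{Penalties close to one}

For fixed $d$ and $\gamma\downarrow1$, geometric arguments improve on Theorem~\ref{thm:main}.

\begin{theorem}[Small penalties]\label{thm:one}\leavevmode
\begin{enumerate}[(i)]
\item For fixed $d$, we have $K_d(\gamma)\asymp(\gamma-1)^{-(d-1)/2}$ as $\gamma\downarrow1$.
\item For all $\gamma>1$,
$$K_2(\gamma)\le\frac{2\pi}{\sqrt{27(1-1/\gamma)}}.$$
The two sides differ by $O(\sqrt{\gamma-1})$ as $\gamma\downarrow1$.
\end{enumerate}
\end{theorem}

Part (i) follows quickly from a theorem of \citet{dudley}.
It shows that at $\gamma=1$, no choice of $\alpha>0$ gives a distribution-free guarantee.
In part (ii), the lower bound comes from shifts on the vertices of a regular polygon.

\subsection{CVaR is the smallest penalty with the coverage of anchor regression}

Could another functional of the squared mean residuals do better?
Call $\rho$ a \emph{penalty} if it maps nonnegative integrable random variables on $(0,1)$ to $[0,\infty]$ and is law-invariant, monotone, positively homogeneous, and subadditive.
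This includes the $f$-divergence penalties suggested by \citet{londschien}.
Define
$$C_\rho:=\{v\mid(u^Tv)^2\le\rho((u^T\delta)^2)\text{ for all }u\}.$$
For $\beta\in(0,1)$, call $\rho$ \emph{$\beta$-valid} if $\P(\delta\notin C_\rho)\le\beta$ for all laws of $\delta\in\R^d$.
The anchor penalty $\gamma\E$ is $\beta$-valid exactly when $\gamma\ge d/\beta$.

\begin{theorem}[Characterization of CVaR]\label{thm:smallest}
Let $\rho$ be a penalty with $\rho\le(d/\beta)\E$.
Then $\rho$ is $\beta$-valid if and only if $\rho\ge d\cvar_\beta$.
\end{theorem}

The penalty $d\cvar_\beta$ satisfies the hypothesis, so it is the least valid penalty that is never more conservative than anchor regression.
Without this restriction, no least valid penalty exists.
By the theorem it would have to be $d\cvar_\beta$, but $\frac{d+2}3\cvar_{\beta/d}$ is also valid and is smaller on positive constants.

\section{Finitely many environments and the choice of parameters}

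Let $\hat C_{\alpha,\gamma}$ be the set \eqref{eq:set} for the uniform distribution on $m$ training shifts $\delta_1,\dots,\delta_m$, and let $\delta_{m+1}$ be the shift of a new environment.

\begin{theorem}[Coverage of an unseen environment]\label{thm:finite}
Let $\delta_1,\dots,\delta_{m+1}\in\R^d$ be exchangeable, with no moment assumption.
Put $k=\alpha m$ and $s=(1+k/\gamma)/(k+1)$. Then
$$
\P(\delta_{m+1}\notin\hat C_{\alpha,\gamma})\le\frac{\lceil(k+1)\Phi_d(s)\rceil-1}{m+1}.
$$
If $s\le1/d$, the bound equals $(d-1+\lceil\alpha md/\gamma\rceil)/(m+1)$ and is attained by an exchangeable law.
\end{theorem}

For an integer $k$ with $d\le k\le m$, the choice
\begin{equation}\label{eq:rule}
\alpha=\frac km,\qquad\gamma=\frac{dk}{k+1-d}
\end{equation}
gives $s=1/d$ and hence escape probability at most $k/(m+1)$.
No environments need to be held out for calibration.
The theorem also applies to environment-wise sample means if these are exchangeable.
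It then concerns the sample mean of the new environment.

\section{Examples}

\begin{example}[Gaussian shifts]
For centered Gaussian $\delta$, Lemma~\ref{lem:support} gives $C_{\beta,d}=C_{1,dc_\beta}$ with $c_\beta=\cvar_\beta(\chi^2_1)$.
At $\beta=0.01$, the distribution-free choice $(\beta,d)$ thus acts like anchor regression with penalty about $8.4d$.
Anchor regression needs penalty $100d$ for the same distribution-free guarantee.
\end{example}

\begin{example}[A finite sample]
Let $d=5$, $m=199$, and $k=19$.
Rule \eqref{eq:rule} gives $\alpha\approx0.095$, $\gamma\approx6.3$, and escape probability at most $0.095$.
By the exactness in Theorem~\ref{thm:finite}, anchor regression needs $\gamma\ge199/3\approx66.3$ to guarantee this for all exchangeable laws.
\end{example}

\section{Discussion and future work}

\subsection{Environment-specific noise}
As in \citet{londschien}, the risk $R(b,v)$ uses the noise law averaged over environments.
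The actual risk of an environment is $u_b^T\Sigma u_b$, where $\Sigma\succeq0$ is its $d\times d$ second moment matrix of $(X,Y)$.
Our bounds transfer to the CVaR of these risks: if $\Sigma$ is integrable, then
$$\P\big(u^T\Sigma u>\gamma\cvar_\alpha(u^T\Sigma u)\text{ for some }u\big)\le\alpha K_d(\gamma).$$
To see this, choose on the event the first such $u$ in an enumeration of $\mathbb Q^d$ and put $\delta=\Sigma u/(u^T\Sigma u)^{1/2}$. Put $\delta=0$ otherwise.
Then $\delta\delta^T\preceq\Sigma$ always, and $(u^T\delta)^2=u^T\Sigma u$ on the event, so $\delta$ escapes its own robustness set there.

\subsection{The remaining range}
We have not determined $K_d(\gamma)$ exactly for $\gamma<(d+2)/3$, nor for $(d+2)/3<\gamma<d$ in dimensions without a maximal equiangular system.
By \eqref{eq:packing} below, every upper bound on $K_d$ is also a bound on packings of lines, so a formula for all $d$ is likely to be difficult.
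In the plane, we conjecture that regular polygons are exactly extremal for every $\gamma>1$.

\section*{Declaration of AI use}
This manuscript, including its proofs, was produced by an AI system.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:support} and Proposition~\ref{prop:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
The densities $w$ in \eqref{eq:set} form a convex, weak-$*$ compact subset of $L^\infty$.
The matrices $\E[w\delta\delta^T]$ therefore form a compact convex set, and $C_{\alpha,\gamma}$ is compact and symmetric.
It is convex because $v\mapsto vv^T$ is convex in the semidefinite order.
The ellipsoid $\{v\mid vv^T\preceq\Sigma\}$ has support function $(u^T\Sigma u)^{1/2}$.
Maximizing over $w$ and using \eqref{eq:cvar} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The upper bound holds by definition.
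Suppose that $\delta_0$ escapes its robustness set at level $\alpha_0$ with probability $p_0>0$, and put $p=\min\{1,\alpha p_0/\alpha_0\}$.
With probability $p$, draw $\delta$ from the law of $\delta_0$ conditional on escaping. Otherwise set $\delta=0$.
For all $u$ and $t\ge0$,
$$\frac1\alpha\E[((u^T\delta)^2-t)_+]\le\frac1{\alpha_0}\E[((u^T\delta_0)^2-t)_+].$$
By \eqref{eq:cvar} and Lemma~\ref{lem:support}, the set of $\delta$ at level $\alpha$ lies inside that of $\delta_0$ at level $\alpha_0$.
So $\delta$ escapes with probability $p$. Take the supremum over $\delta_0$ and $\alpha_0$.
\end{proof}

\subsection{An inequality for low-rank matrices}

For real $\ell>0$ and a nonnegative vector $z$, define the sum of its $\ell$ largest entries by
$$
S_\ell(z):=\max\Big\{\sum_jq_jz_j\ \Big|\ 0\le q_j\le1,\ \sum_jq_j\le\ell\Big\}
=\min_{t\ge0}\Big\{\ell t+\sum_j(z_j-t)_+\Big\}.
$$
If $z$ has $N\ge\ell$ entries, then $S_\ell(z)/\ell$ is their empirical CVaR at level $\ell/N$.
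For a matrix $G$, write $G_i^2$ for the vector $(G_{ij}^2)_j$.

\begin{lemma}\label{lem:matrix}
Let $G\in\R^{N\times N}$ have unit diagonal and rank at most $d$. It need not be symmetric. For all $\ell>0$,
\begin{equation}\label{eq:matrix}
\frac1{N\ell}\sum_iS_\ell(G_i^2)\ge\Phi_d^{-1}(N/\ell).
\end{equation}
If $N/\ell=1-\lambda+\lambda d$ with $\lambda\in[0,1]$, then also
\begin{equation}\label{eq:refined}
\frac1{N\ell}\sum_iS_\ell(G_i^2)\ge(1-\lambda)\frac{\|G\|_F^2}{N^2}+\frac{3\lambda}{d+2}.
\end{equation}
\end{lemma}

We use the following theorem of \citet{forster}.
If $N\ge D$ and any $D$ of the vectors $v_1,\dots,v_N\in\R^D$ are linearly independent, then there is an invertible matrix $F$ such that the unit vectors $z_i=Fv_i/\|Fv_i\|$ satisfy $\sum_iz_iz_i^T=(N/D)\Id$.

\begin{proof}
Write $G_{ij}=u_i^Tx_j$ with $u_i,x_j\in\R^d$ and $u_i^Tx_i=1$.
Repeating every index $r$ times and replacing $\ell$ by $r\ell$ changes neither side of \eqref{eq:matrix} or \eqref{eq:refined}.
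We may thus assume that $N\ge D_n$ for the finitely many degrees $n$ used below.
Let $v_n(x)\in\R^{D_n}$ list the monomials of degree $n$ in $x$.
The determinant of $D_n$ such vectors is a nonzero polynomial in the points.
By continuity, we may perturb the $x_i$ and rescale the $u_i$ so that, for each of these degrees, any $D_n$ of the vectors $v_n(x_i)$ are linearly independent.

\emph{Step 1: weights of degree $n$.}
We construct a matrix $w^{(n)}$ with
\begin{equation}\label{eq:weights}
0\le w^{(n)}_{ij}\le\frac{D_n}N,\qquad
\sum_jw^{(n)}_{ij}\le1,\qquad
\frac1N\sum_{i,j}w^{(n)}_{ij}G_{ij}^2\ge s_n.
\end{equation}
Take $w^{(-1)}=0$.
For $n\ge0$, apply Forster's theorem to the $v_n(x_i)$ and put $\omega_i=1/\|Fv_n(x_i)\|$.
For $h\in\{n-1,n,n+1\}$, let
$$W_h:=\{(\omega_jp(x_j))_{j=1}^N\mid p\text{ is a homogeneous polynomial of degree }h\},$$
with $W_{-1}=\{0\}$.
Then $\dim W_h\le D_h$, with equality for $h\le n$.
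The matrix $\Pi_{ij}=(D_n/N)z_i^Tz_j$ is the orthogonal projection onto $W_n$.
It satisfies $|\Pi_{ij}|\le D_n/N$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}=D_n/N$.
Hence $w^{(n)}_{ij}:=(N/D_n)\Pi_{ij}^2$ has the first two properties in \eqref{eq:weights}.

\emph{Step 2: the third property.}
Let $H_{ij}:=G_{ij}\Pi_{ij}$. We must show that $\|H\|_F^2\ge D_ns_n$.
The trace of $H$ is $D_n$.
Entrywise multiplication by $(u_i^Tx_j)_j$ maps $W_{n-1}$ into $W_n$ and $W_n$ into $W_{n+1}$.
So every row of $H$ lies in $W_{n+1}$, and $H$ has rank at most $D_{n+1}$.
Moreover, for $f\in W_{n-1}$, the projection $\Pi$ fixes the vector $((u_i^Tx_j)f_j)_j$. Therefore
$$(Hf)_i=\sum_j\Pi_{ij}(u_i^Tx_j)f_j=(u_i^Tx_i)f_i=f_i.$$
Thus $D_{n-1}$ of the eigenvalues of $H$ equal one.
The others sum to $D_n-D_{n-1}$, and at most $D_{n+1}-D_{n-1}$ of them are nonzero.
By Schur's inequality, $\|H\|_F^2$ is at least the sum of the squared moduli of the eigenvalues.
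Cauchy--Schwarz now gives
$$
\frac{\|H\|_F^2}{D_n}\ge\frac{D_{n-1}}{D_n}+\frac{(D_n-D_{n-1})^2}{D_n(D_{n+1}-D_{n-1})}
=\frac n{d+n-1}+\frac{(d-1)(n+1)}{(d+n-1)(d+2n)}=\frac{2n+1}{d+2n},
$$
where we used $D_{n-1}/D_n=n/(d+n-1)$ and $D_{n+1}/D_n=(d+n)/(n+1)$.

\emph{Step 3: interpolation.}
Write $N/\ell=(1-\lambda)D_{n-1}+\lambda D_n$ with $n\ge0$ and $\lambda\in[0,1]$.
The matrix $q=\ell((1-\lambda)w^{(n-1)}+\lambda w^{(n)})$ has entries in $[0,1]$ and row sums at most $\ell$.
Inserting its rows into the definition of $S_\ell$ bounds the left side of \eqref{eq:matrix} below by $(1-\lambda)s_{n-1}+\lambda s_n=\Phi_d^{-1}(N/\ell)$.
For \eqref{eq:refined}, take $n=1$ and note that $w^{(0)}_{ij}=1/N$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Call an index $i\le m+1$ escaping if $\delta_i$ lies outside the robustness set of the other $m$ shifts, and let $N$ be the number of such indices.
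By exchangeability, $\P(\delta_{m+1}\notin\hat C_{\alpha,\gamma})=\E[N]/(m+1)$.

For each escaping $i$, Lemma~\ref{lem:support} gives a vector $u_i$ with $u_i^T\delta_i=1$ such that $z=((u_i^T\delta_j)^2)_{j\ne i}$ satisfies $S_k(z)<k/\gamma$.
A minimizer $t$ in the formula for $S_k(z)$ has $kt\le S_k(z)<k$, so $t<1$.
Let $G=(u_i^T\delta_j)$, with $i$ and $j$ ranging over the escaping indices. Then
\begin{equation}\label{eq:rows}
S_{k+1}(G_i^2)\le(k+1)t+(1-t)+\sum_{j\ne i}(z_j-t)_+=1+S_k(z)<(k+1)s.
\end{equation}
Lemma~\ref{lem:matrix} with $\ell=k+1$ gives $N<(k+1)\Phi_d(s)$. As $N$ is an integer, the bound follows.

Now let $s\le1/d$, so that $(k+1)\Phi_d(s)=d(1+k/\gamma)\le k+1$.
Put $N=\lceil d(1+k/\gamma)\rceil-1$. Then $d\le N\le m$.
By Forster's theorem, there are unit vectors $x_1,\dots,x_N\in\R^d$ with $\sum_jx_jx_j^T=(N/d)\Id$.
Add $m+1-N$ zero vectors and order the list uniformly at random.
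Every $x_i$ escapes, because
$\frac\gamma k\sum_{j\ne i}(x_i^Tx_j)^2=\frac\gamma k(N/d-1)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build $\hat C_{\alpha,\gamma}$ from the first $m$ terms of a sequence of independent copies of $\delta$, independent of $\delta$.
If $v\notin C_{\alpha,\gamma}$, then $(u^Tv)^2>\gamma\cvar_\alpha((u^T\delta)^2)$ for some $u$.
The empirical CVaR of an integrable variable converges almost surely, since its empirical quantile function converges in $L^1$.
So, almost surely, $v\notin\hat C_{\alpha,\gamma}$ for all large $m$.
By Fubini's theorem, Fatou's lemma, and the previous proof,
\begin{equation}\label{eq:fatou}
\P(\delta\notin C_{\alpha,\gamma})\le\liminf_{m\to\infty}\frac{\E[N]}{m+1}\le\alpha\,\Phi_d(1/\gamma).
\end{equation}
The first two pieces of $\Phi_d$ join $(0,0)$, $(1/d,1)$, and $(3/(d+2),d)$, which gives the explicit formulas.
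\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:jump}}

The lower bounds share one construction.
Let $x_1,\dots,x_N\in\R^d$ be unit vectors with $(x_i^Tx_j)^2\le t<1/\gamma$ for $i\ne j$.
Let $\delta$ equal each $x_i$ with probability $p/N$, and zero otherwise.
By \eqref{eq:cvar}, $\cvar_\alpha((x_i^T\delta)^2)\le t+p(1-t)/(N\alpha)$.
If this is below $1/\gamma$, all $x_i$ escape. As $p/\alpha$ can be any positive number,
\begin{equation}\label{eq:packing}
K_d(\gamma)\ge N\,\frac{1/\gamma-t}{1-t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (i), an orthonormal basis in \eqref{eq:packing} gives $K_d(\gamma)\ge d/\gamma$.
If $\gamma<d$, a regular simplex, with $N=d+1$ and $t=1/d^2$, gives $K_d(\gamma)\ge(d^2/\gamma-1)/(d-1)>d/\gamma$.

For (ii), put $K:=d(d+2-\gamma)/(2\gamma)$.
A maximal equiangular system has $N=d(d+1)/2$ and $t=1/(d+2)$, and the right side of \eqref{eq:packing} then equals $K$.
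If $d$ is a power of four, there are $d/2+1$ orthonormal bases of $\R^d$ such that vectors from different bases have squared inner product $1/d$ \citep{calderbank}.
With $c=d/\gamma$, they give
$$K_d(\gamma)\ge\frac{d(d+2)(c-1)}{2(d-1)}\ge\frac{(d+2)(c-1)}2=K-1.$$

It remains to show that $K_d(\gamma)=K$ forces a maximal equiangular system to exist.
There is a $\lambda\in(0,1)$ with
\begin{equation}\label{eq:lambda}
K=1-\lambda+\lambda d,\qquad\frac1\gamma=\frac{1-\lambda}d+\frac{3\lambda}{d+2}.
\end{equation}

\emph{Step 1: a limiting distribution on the sphere.}
Apply \eqref{eq:rows} and the first inequality of \eqref{eq:fatou} to laws and levels that approach the supremum $K_d(\gamma)$, with $m$ large.
This gives a sequence of matrices $G\in\R^{N\times N}$ as in Lemma~\ref{lem:matrix}, and numbers $\ell$, with
$$N/\ell\ge K-o(1),\qquad\max_iS_\ell(G_i^2)/\ell\le1/\gamma+o(1).$$
By \eqref{eq:matrix}, $N/\ell\to K$.
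By \eqref{eq:refined} and \eqref{eq:lambda}, $\|G\|_F^2/N^2\le1/d+o(1)$.
As $\|G\|_F^2\ge N^2/\operatorname{rank}(G)$, the rank is eventually $d$.
We can then factor $G_{ij}=u_i^Tx_j$ with $N^{-1}\sum_jx_jx_j^T=\Id/d$. In this factorization,
$$\frac1N\sum_i\|u_i-x_i\|^2=\frac{d\,\|G\|_F^2}{N^2}-2+1\longrightarrow0.$$
Along a subsequence, the empirical laws of the pairs $(x_i,u_i)$ thus converge weakly to the law of $(y,y)$ for some $y\sim\mu$.
Since $u_i^Tx_i=1$, we have $\|y\|=1$ almost surely.
Fatou's lemma gives $\E[yy^T]\preceq\Id/d$, and comparing traces gives $\E[yy^T]=\Id/d$.

For $x$ in the support of $\mu$, choose rows $i$ with $u_i\to x$.
The empirical laws of their squared entries converge weakly to the law of $Z_x:=(x^Ty)^2$.
The quantile functions then converge almost everywhere, and Fatou's lemma in \eqref{eq:cvar} yields $\cvar_{1/K}(Z_x)\le1/\gamma$.

\emph{Step 2: the support is equiangular.}
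The variable $w_x=1-\lambda+\lambda dZ_x$ has mean one and satisfies $0<w_x\le K$, with $w_x=K$ only if $y=\pm x$. Therefore
\begin{equation}\label{eq:chain}
\frac{1-\lambda}d+\lambda d\,\E[Z_x^2]=\E[w_xZ_x]\le\cvar_{1/K}(Z_x)\le\frac1\gamma.
\end{equation}
By \eqref{eq:lambda}, $\E[Z_x^2]\le3/(d(d+2))$ on the support of $\mu$.
Every probability measure on the unit sphere of $\R^d$ satisfies $\iint(x^Ty)^4\,d\mu\,d\mu\ge3/(d(d+2))$ \citep{sidelnikov}.
By continuity, $\E[Z_x^2]=3/(d(d+2))$ on the whole support, and \eqref{eq:chain} holds there with equality.

Fix $x$ in the support and let $t$ attain the minimum in \eqref{eq:cvar} for $\cvar_{1/K}(Z_x)$. Then
$$\E\big[K(Z_x-t)_+-w_x(Z_x-t)\big]=0.$$
The integrand is continuous in $y$ and nonnegative, and it is positive unless $Z_x=t$ or $y=\pm x$.
So $(x^Ty)^2=t$ for all $y\ne\pm x$ in the support.
With $a=\mu(\{x,-x\})$, the first two moments of $Z_x$ give
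$$(1-a)(1-t)=\frac{d-1}d,\qquad(1-a)(1-t^2)=\frac{(d-1)(d+3)}{d(d+2)}.$$
Hence $t=1/(d+2)$ and $a=2/(d(d+1))$.
As $x$ was arbitrary, the support spans exactly $d(d+1)/2$ lines, and they are equiangular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
We use a standard construction from finite geometry; compare \citet[Lemma~4.2]{milo}.
Let $q\equiv3\pmod4$ be the largest prime with $q^2+q+1\le d$.
The prime number theorem for arithmetic progressions gives $q\sim\sqrt d$.
Index $q^2+q+1$ coordinates by the points of the projective plane of order $q$.
On each line of that plane, place the $q+1$ normalized rows of Paley's Hadamard matrix of order $q+1$.
Two lines share one point, so we obtain $N\sim d^{3/2}$ unit vectors with $t=(q+1)^{-2}\sim1/d$.
Now \eqref{eq:packing} gives the first claim.

The claim for $1<c<3$ follows from Theorem~\ref{thm:sharp}(ii).
For $c<5$ and large $d$, Theorem~\ref{thm:main} gives $K_d(d/c)\le d(d+1)/2$.
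If $d\ge16$ is a power of four, there is a binary Delsarte--Goethals code of length $d$ that has $d^3/2$ words and minimum distance $d/2-\sqrt d$, and is closed under complementation \citep[Chapter~15]{macwilliams}.
Its normalized sign vectors span $N=d^3/4$ lines with $t=4/d$.
So $K_d(d/c)\ge(c-4)d^2/4$ for $4<c<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Put $\varepsilon=1-1/\gamma$.

\emph{Lower bounds.}
For $N$ lines with pairwise angles at least $\theta$ and $\sin^2\theta>\varepsilon$, inequality \eqref{eq:packing} reads $K_d(\gamma)\ge N(1-\varepsilon/\sin^2\theta)$.
By a volume comparison, a maximal such family has $N\ge c_d\theta^{-(d-1)}$ for some $c_d>0$.
Taking $\sin^2\theta=2\varepsilon$ proves the lower bound in (i).
In the plane, take $\theta=\pi/N$, with $N$ the integer nearest to $\nu=\pi/\sqrt{3\varepsilon}$.
As $\sin^{-2}\theta=\theta^{-2}+O(1)$,
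$$K_2(\gamma)\ge N-\frac{N^3}{3\nu^2}-O(N\varepsilon)=\frac{2\nu}3-O(1/\nu)=\frac{2\pi}{\sqrt{27\varepsilon}}-O(\sqrt\varepsilon).$$

\emph{Reduction for the upper bounds.}
The set $C_{\alpha,1}$ is a Hausdorff limit of symmetric convex bodies $\Omega\supseteq C_{\alpha,1}$ with smooth, positively curved boundary.
By Fatou's lemma, it suffices to bound $p:=\P(\delta\notin\sqrt\gamma\,\Omega)$ for each such body, and we may assume $p>0$.
By Lemma~\ref{lem:support}, whose proof also covers $\gamma=1$, every $u$ in the polar body $\Omega^\circ$ satisfies
\begin{equation}\label{eq:polar}
\cvar_\alpha((u^T\delta)^2)\le1.
\end{equation}

\emph{Upper bound in (i).}
Every convex body in the unit ball is contained in a polytope within Hausdorff distance $\eta\le1$ that has $O_d(\eta^{-(d-1)/2})$ facets \citep{dudley}.
Applying this to $\Omega$ in John's position gives a polytope between $\Omega$ and $\sqrt\gamma\,\Omega$ with $O_d(\varepsilon^{-(d-1)/2})$ facets.
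Each facet inequality has the form $u^Tv\le1$ with $u\in\Omega^\circ$.
By \eqref{eq:polar}, $\delta$ violates it with probability at most $\alpha$.
A union bound completes the proof of (i).

\emph{Upper bound in (ii).}
Parametrize $\partial\Omega$ by $y(\tau)$ with $\det(y,y')=1$.
Then $y(\tau+T)=-y(\tau)$, where $T=|\Omega|$ is the area, and $y''=-Qy$ with $Q=\det(y',y'')>0$.
The functional $v\mapsto\det(v,y'(\tau))$ supports $\Omega$ at $y(\tau)$ with value one.
So $y'$ traces a rotated copy of $\partial\Omega^\circ$, and $\int_0^TQ=|\Omega^\circ|$.

On the escape event, write $\delta=\pm r\,y(\tau)$ with $r>\sqrt\gamma$, and let $\mu$ be the conditional law of $\tau\in\R/T\mathbb Z$.
Let $\sigma$ be the probability measure on this circle with density $1/(2|\Omega|)+Q/(2|\Omega^\circ|)$.
As the masses agree, there is a continuous periodic function $U$ with $U''=\mu-\sigma$.
Shift the parameter so that $U$ has its minimum at zero.
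Define $u\in\Omega^\circ$ by $u^Tv=\det(v,y'(0))$, and let $g(\tau)=u^Ty(\tau)$.
Then $g(0)=1$, $|g|\le1$, and $g''=-Qg$.

Fix $t\in[0,1)$ and let $[-a,b]$ be the maximal interval around zero on which $g\ge t$. Its length is at most $T$.
Let $\Lambda$ be the piecewise linear tent function with support $[-a,b]$ and peak $\Lambda(0)=1$.
For continuous $f$ whose second derivative is a measure,
$$\int\Lambda f''=\frac{f(-a)-f(0)}a+\frac{f(b)-f(0)}b.$$
With $f=U$, this gives $\int\Lambda\,d\mu\ge\int\Lambda\,d\sigma$.
With $f=g$, it gives
$$\int\Lambda Q\ge\int\Lambda Qg=(1-t)\Big(\frac1a+\frac1b\Big)\ge\frac{4(1-t)}{a+b}.$$
Also $\int\Lambda=(a+b)/2$.
The inequality of arithmetic and geometric means and the Blaschke--Santal\'o inequality $|\Omega||\Omega^\circ|\le\pi^2$ \citep{schneider} yield
$$\int\Lambda\,d\mu\ge\int\Lambda\,d\sigma\ge\Big(\frac{\int\Lambda\cdot\int\Lambda Q}{|\Omega||\Omega^\circ|}\Big)^{1/2}\ge\frac{\sqrt{2(1-t)}}\pi.$$
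The function $g$ is concave on $[-a,b]$, so $g-t\ge(1-t)\Lambda$ there.
The variable $Z=|u^T\delta|/\sqrt\gamma$ is at least $|g(\tau)|$ on the escape event. Hence
$$\frac1\alpha\E[(Z-t)_+]\ge\kappa(1-t)^{3/2},\qquad\kappa:=\frac{\sqrt2\,p}{\pi\alpha}.$$
The direction $u$ does not depend on $t$, so we may minimize over $t$ in \eqref{eq:cvar}.
Together with \eqref{eq:polar} and Jensen's inequality, this gives
$$\gamma^{-1/2}\ge\cvar_\alpha(Z)\ge\min_{x\ge0}\{1-x+\kappa x^{3/2}\}=1-\frac4{27\kappa^2}.$$
Since $1-\gamma^{-1/2}\ge\varepsilon/2$, we conclude that $p/\alpha\le2\pi/\sqrt{27\varepsilon}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smallest}}

\begin{proof}
If $\rho\ge d\cvar_\beta$, then $C_\rho\supseteq C_{\beta,d}$, and $\rho$ is $\beta$-valid by Theorem~\ref{thm:main}.

Conversely, let $\rho$ be $\beta$-valid and fix $p\in(\beta,1)$.
Let $x_0,\dots,x_d$ be unit vectors with pairwise inner products $-1/d$.
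Let $\delta$ equal each with probability $p/(d+1)$, and zero otherwise.
Every $(x_i^T\delta)^2$ has the law of
$$V=d^{-2}\one_{(0,p)}+(1-d^{-2})\one_{(0,p/(d+1))},\qquad\text{with }\E[V]=p/d.$$
If $\rho(V)<1$, all $x_i$ would escape, contradicting validity.
Split off $d^{-2}\one_{(0,\beta)}$ from $V$ and apply $\rho\le(d/\beta)\E$ to the nonnegative remainder:
$$1\le\rho(V)\le\frac{\rho(\one_{(0,\beta)})}{d^2}+\frac d\beta\Big(\frac pd-\frac\beta{d^2}\Big).$$
Letting $p\downarrow\beta$ gives $\rho(\one_{(0,\beta)})\ge d$.

Now let $Z\ge0$ be integrable. By law invariance, we may take $Z$ nonincreasing on $(0,1)$.
Divide $(0,\beta)$ into $n$ equal intervals.
Let $Z_n\le Z$ equal $Z(i\beta/n)$ on the $i$-th interval and zero outside $(0,\beta)$.
The $n$ cyclic permutations of these values all have the law of $Z_n$, and their average is $\bar z_n\one_{(0,\beta)}$ with $\bar z_n=n^{-1}\sum_iZ(i\beta/n)$. Therefore
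$$\rho(Z)\ge\rho(Z_n)\ge\bar z_n\,\rho(\one_{(0,\beta)})\ge\frac d\beta\int_{\beta/n}^\beta Z.$$
As $n\to\infty$, the right side converges to $d\cvar_\beta(Z)$.
\end{proof}

\end{document}
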